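# Lifted Marginal Inference as Ordinary Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted belief propagation (BP) raises messages to powers that record how often a factor is repeated, and therefore needs its own solver. Mladenov, Globerson and Kersting removed such counts from MAP-LP relaxations by passing to a small ordinary Markov random field (MRF), and proposed doing the same for marginal inference. We show that the counts can be removed from BP itself. Given a lifted model with $m$ edges and counts at most $\Delta$, we construct an ordinary pairwise MRF with $O(m\log\Delta)$ variables on which unmodified BP reproduces every iterate of lifted BP. Its Bethe objective is the lifted one, up to a single auxiliary scalar, and its size is optimal up to a constant factor. A second, larger model reproduces the iterates under parallel updates, and BP converges on it exactly when lifted BP does. Finally, we prove that the Bethe approximation is universal: every free energy with rational counting numbers and rational linear constraints is, in the same sense, the Bethe objective of a seven-state pairwise MRF of linear size. This covers Kikuchi, tree-reweighted and fractional approximations, whether lifted or not.

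## 1 INTRODUCTION

Relational probabilistic models produce large factor graphs in which many messages coincide. Lifted BP [7, 14, 9, 1] computes each distinct message once and accounts for its copies by an exponent. Tree-reweighted and region-based methods have been lifted as well [5, 15, 2]. In each case the result is a new algorithm, operating on a graph annotated with counts.

Mladenov, Globerson and Kersting [10] suggested changing the model and keeping the algorithm. For pairwise MAP-LP relaxations they found an ordinary MRF, at most twice the size of the lifted one, whose relaxation solves the original relaxation. They named marginal inference as a main direction for further work. Mladenov and Kersting [11] then treated concave free energies of pairwise models. There, class sizes are absorbed into the counting numbers of the entropy, which the solver accepts as input.

Neither result applies to BP. Its objective is not concave, and it has no adjustable counting numbers: they are fixed by the degrees in the graph. For example, a homogeneous Ising model on a large clique is LP-equivalent to a single edge. On the edge, BP has one fixed point for all positive tables. On the clique it can have three. Compressing the graph appears to destroy the entropy that BP needs.

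We recover this entropy by storing class sizes as *probabilities*. Every variable of the small model gets an additional idle state. A variable that is active with probability $t$ contributes $t$ times the entropy of its value, plus a term depending only on $t$. Consistency constraints can force these probabilities to be proportional to the class sizes. The same constraints make ordinary BP perform repeated squaring.

We obtain four results.

**(1)** One ordinary pairwise MRF with $O(m\log\Delta)$ variables reproduces the objective, the fixed points and the iterates of lifted BP, for factors of any arity (Thm. 4).

**(2)** The logarithm is necessary. The constant overhead of [10] cannot be achieved for BP (Thm. 5).

**(3)** A larger model reproduces the iterates under the parallel schedule and also preserves convergence (Thm. 6).

**(4)** We characterize the objectives that can be reparametrized as Bethe objectives (Thm. 8). They include the Kikuchi [18], tree-reweighted [16] and fractional [17] free energies with rational counting numbers. These were introduced as generalizations of the Bethe approximation, but each is an instance of it in another model.

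The closest precedent for (4) is the theorem of Průša and Werner [13] that linear programs reduce to optimization over the local polytope. We borrow their encoding of linear equations by elementary additions. For marginal inference, each gadget of such an encoding also brings an entropy term, which must be cancelled exactly. Our new ingredient is a gadget that *adds* a copy of an entropy without adding a degree of freedom.

Section 2 fixes notation, Section 3 contains the constructions and proofs, and Section 4 works out two examples.

## 2 BACKGROUND

We write $\eta(x)=-x\log x$ and $H(p)=\sum_x\eta(p(x))$. Free energies are negated, so all objectives are maximized. Messages are defined up to positive scalars. A vector is *positive* if all its entries are.

**Lifted Belief Propagation.** Consider a factor graph with positive tables and with domains of size between $2$ and $q$. A lifting groups its variables into supervariables $P$ with common domain $X_P$, its factors into superfactors $Q$ with common table $\psi_Q$, and its edges into classes $e$.

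Each class joins one supervariable $P(e)$ to one superfactor $Q(e)$. Every variable in $P(e)$ meets exactly $c_e$ edges of class $e$. The edge at the $i$-th argument of any factor in $Q$ has a class $e(Q,i)$ that depends only on $Q$ and $i$. If $k_e$ arguments have class $e$, then

$$k_e|Q(e)|=c_e|P(e)|.\tag{1}$$

Arguments of the same class must be interchangeable. That is, the permutations of arguments that preserve $\psi_Q$ and the classes act transitively on them. The case $k_e=2$ is the double edge of [10].

We put $m=\sum_e k_e$ and $\Delta=\max(2,\max_e c_e)$. We assume that the lifted graph is connected, since components can be treated separately.

Parallel BP from uniform messages keeps all messages of a class equal. Lifted BP computes them by

$$b_P=\prod_{P(e)=P}u_e^{\,c_e},\qquad n_e=\frac{b_{P(e)}}{u_e},\qquad u_e^{\rm new}(x)=\sum_{y:\,y_i=x}\psi_Q(y)\prod_{j\ne i}n_{e(Q,j)}(y_j),\tag{2}$$

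where $e=e(Q,i)$. We denote its iterates by $u_e^{(t)}$ and $b_P^{(t)}$.

With $d_P=\sum_{P(e)=P}c_e$, the lifted Bethe objective is

$$F_{\rm lift}(\mu)=\sum_Q|Q|\big(\langle\log\psi_Q,\mu_Q\rangle+H(\mu_Q)\big)-\sum_P|P|(d_P-1)H(\mu_P).\tag{3}$$

Its domain $L_{\rm lift}$ consists of the distributions $\mu_P,\mu_Q$ such that, for each $e$, the $k_e$ marginals of $\mu_{Q(e)}$ at arguments of class $e$ have average $\mu_{P(e)}$. Symmetrizing $\mu_Q$ makes these marginals equal and cannot decrease (3).

**Networks.** We describe our MRFs in the normal form of Forney [6]. A *network* $J$ consists of gates and wires. A gate $v$ has a finite state set and positive weights $\phi_v$. A wire $w$ has a finite state set and joins two distinct gates. At each end, a surjection $\pi_{vw}$ maps the states of the gate to those of the wire. Parallel wires are allowed.

A network is an ordinary pairwise MRF on a simple graph. It has one variable for each gate and each wire, unary factors $\phi_v$, and pairwise factors $\mathbf 1[\pi_{vw}(x_v)=x_w]$. In BP, wires relay messages and gates send

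$$M_{v\to w}(y)=\sum_{x:\,\pi_{vw}(x)=y}\phi_v(x)\prod_{w'\ne w}M_{w'\to v}(\pi_{vw'}(x)).$$

Positive messages remain positive.

The local polytope $L(J)$ consists of the distributions $\tau_v,\tau_w$ such that $\tau_w$ is the image of $\tau_v$ at both ends of $w$. The mutual information between a gate and an incident wire is $H(\tau_w)$. The usual Bethe objective is therefore

$$B_J(\tau)=\sum_v\big(\langle\log\phi_v,\tau_v\rangle+H(\tau_v)\big)-\sum_wH(\tau_w).$$

We need the correspondence of Yedidia, Freeman and Weiss [18] in the following form.

**Proposition 1.** *The positive stationary points of $B_J$ on $L(J)$ are the beliefs at positive BP fixed points. The same holds for $F_{\rm lift}$ and lifted BP.*

*Proof.* All constraints are linear, so stationarity at a positive point is equivalent to the Lagrange equations. With multipliers $\log M_{w\to v}$, these read $\tau_v\propto\phi_v\prod_wM_{w\to v}\circ\pi_{vw}$ and $\tau_w\propto M_{w\to v}M_{w\to v'}$, where $w$ joins $v$ and $v'$. Consistency then says $M_{w\to v'}\propto M_{v\to w}$, which is the fixed point condition.

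For (3), the Lagrange equations read $\mu_Q(y)\propto\psi_Q(y)\prod_in_{e(Q,i)}(y_i)$ and $\mu_P^{d_P-1}\propto\prod_{P(e)=P}n_e^{c_e}$. By the first, interchangeable arguments have equal marginals. After substituting $u_e=\mu_{P(e)}/n_e$, the second equation and the consistency constraints become the fixed point equations of (2). □

## 3 MARGINAL INFERENCE BY REPARAMETRIZATION

We first say when a network represents a variational problem. We then represent lifted BP, show that the representation has optimal size, and address convergence. Last, we turn to arbitrary free energies.

**Bethe reparametrizations.** From now on, every gate and wire has an *idle* state $\bot$, with $\pi_{vw}(\bot)=\bot$ and $\phi_v(\bot)=1$. Its other states are *active*. Weights equal $1$ unless stated otherwise.

The *active part* of a belief or message is its restriction to the active states. Its *direction* is the active part up to a positive scalar. The *mass* of a belief is the total probability of the active states. Let $\tau^\bot\in L(J)$ be the point at which everything is idle.

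**Definition 2.** *Let $\Pi$ be a polytope of nonnegative vectors and let $F:\Pi\to\mathbb R$. A network $J$ is a Bethe reparametrization of $(\Pi,F)$ if there are an injective affine map $T:\Pi\to L(J)$, a constant $\kappa>0$ and a function $g$ such that:*

**(R1)** *$L(J)$ consists of the points $\tau(a,z)=aT(z)+(1-a)\tau^\bot$ with $a\in[0,1]$ and $z\in\Pi$. The mass of each variable under $T(z)$ is a positive constant.*

**(R2)** *$T(z)$ is positive on all active states if and only if $z$ is positive.*

**(R3)** $B_J(\tau(a,z))=a\kappa F(z)+g(a)$.

For $a>0$, the point $z$ is an affine function of the beliefs conditioned on being active. We say that $\tau(a,z)$ *yields* $z$.

One more gate takes care of the scalar $a$. A *tie* is a wire with a single active state. It forces a set of active states at one gate to have the same probability as a set of active states at another. Choose a gate $v$ of largest mass, and add a gate with states $\bot,1,2$ and weights $1,e^\gamma,e^\gamma$. Tie each of its two active states to the event that $v$ is active. Call the resulting network $J^\gamma$.

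**Lemma 3.** *If $J$ is a Bethe reparametrization of $(\Pi,F)$, then so is $J^\gamma$. If moreover $\gamma>2\max|B_{J^0}|$, then:*

**(a)** *the positive BP fixed points of $J^\gamma$ yield exactly the positive stationary points of $F$;*

**(b)** *the maximizers of $B_{J^\gamma}$ have $a>0$ and yield exactly the maximizers of $F$.*

*Proof.* The largest mass under $T(z)$ is $1$, since otherwise values $a>1$ would be feasible. The new gate has twice the mass of $v$, so it is now the only variable whose mass can reach $1$. Rescale $a$ to be this mass. All new terms of the objective depend only on $a$, so (R1)–(R3) still hold.

Fix $z$ and let $f(a)=B_{J^\gamma}(\tau(a,z))$. Then $f(0)=0$, and $f(1/2)>0$ by the choice of $\gamma$. As $a\to1$, the only term with unbounded derivative is $\eta(1-a)$, from the new gate. Hence $f'(a)\to-\infty$, and $f$ attains its maximum in $(0,1)$.

The positive points of $L(J^\gamma)$ have smooth coordinates $(a,z)$ with $0<a<1$ and $z$ positive. By (R3), such a point is stationary exactly when $z$ is stationary for $F$ and $f'(a)=0$. We have just seen that the latter equation has a solution for every $z$. With Prop. 1, this proves (a). Part (b) follows because $\max_af(a)$ is a strictly increasing function of $F(z)$. □

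Choosing $\gamma$ requires no inference. Indeed, $|B_{J^0}|$ is at most $\sum_v\max|\log\phi_v|$ plus the sum of the logarithms of all state set sizes.

**Removing the counts.** We use two kinds of gates over a domain $X$. Their wires have states $X\cup\{\bot\}$.

- A *copy gate* has states $X\cup\{\bot\}$, and all its wires read its state.
- A *switch* has active states $(j,x)$ with $j\in\{1,2\}$ and $x\in X$, and it has three wires. In state $(j,x)$, the *trunk* and *branch* $j$ read $x$, while the other branch reads $\bot$.

Fix a copy gate $P$. The *multiplier* $\mathcal M_c$ is a piece of network attached to $P$. It has a *top wire* whose upper end is free, and it is defined by binary recursion.

- $\mathcal M_1$ is a single wire ending at $P$.
- The top wire of $\mathcal M_{2c}$ is the trunk of a switch. Both branches end at a new copy gate, whose third wire is the top wire of an $\mathcal M_c$.
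- For even $c$, the top wire of $\mathcal M_{c+1}$ is the trunk of a switch whose branches are the top wires of an $\mathcal M_1$ and an $\mathcal M_c$.

> **Algorithm 1: Reparametrizing lifted BP**
>
> **Input:** A lifted model. **Output:** A network $J$.
>
> **Step (A)** For each supervariable $P$, add a copy gate over $X_P$.
>
> **Step (B)** For each superfactor $Q$, add a gate whose active states are the argument tuples $y$, with weights $\psi_Q(y)$. For each argument $i$, give it a wire reading $y_i$.
>
> **Step (C)** For each class $e$, merge its $k_e$ argument wires into one, using $k_e-1$ switches that each take two wires as branches and return the trunk. Make the resulting wire the top wire of an $\mathcal M_{c_e}$ attached to $P(e)$.

The output has $O(m\log\Delta)$ variables and edges. Apart from the gates holding the original tables, every variable has at most $2q+1$ states.

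**Theorem 4 (Soundness).** *Let $J$ be the output of Alg. 1.*

**(a)** *$J$ is a Bethe reparametrization of $(L_{\rm lift},F_{\rm lift})$. In particular, for $\gamma$ as in Lemma 3, the positive BP fixed points of $J^\gamma$ yield exactly the beliefs at fixed points of lifted BP.*

**(b)** *There is a fixed order of updates, visiting every message once per sweep, with the following property. After $t$ sweeps of BP on $J$ or $J^\gamma$ from uniform messages, the belief at each gate $P$ has direction $b_P^{(t)}$. This holds for sum-product and for max-product.*

*Proof.* **(a)** Write $\sigma_v$ for the active part of $\tau_v$, and $|\sigma_v|$ for its mass. The belief of a switch is determined by those of its branches, and the active part of its trunk is the sum of theirs. By induction, the belief at $P$ determines all beliefs in $\mathcal M_c$, and the top wire has active part $c\sigma_P$. Moreover, every active state in $\mathcal M_c$ has probability equal to a fixed positive multiple of an entry of $\sigma_P$.

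Step (C) therefore imposes the equations

$$\sum_{i:\,e(Q,i)=e}\sigma_{Q,i}=c_e\,\sigma_{P(e)},\tag{4}$$

where $Q=Q(e)$ and $\sigma_{Q,i}$ is the $i$-th marginal of $\sigma_Q$. The only further requirements are nonnegativity and that no mass exceeds $1$.

Summing (4) over states and using (1) gives $|\sigma_Q|/|Q|=|\sigma_P|/|P|$ whenever $P$ and $Q$ are adjacent. By connectivity, all these ratios are equal. Their common value ranges over an interval $[0,\kappa]$, and we write it as $a\kappa$. For $a>0$, define $\mu$ by

$$\sigma_P=a\kappa|P|\mu_P,\qquad\sigma_Q=a\kappa|Q|\mu_Q.\tag{5}$$

Then (4) says precisely that $\mu\in L_{\rm lift}$. This proves (R1) and (R2).

For (R3), let $h(\sigma)=\sum_x\eta(\sigma(x))$, and write $\equiv$ for equality up to a function of $a$. Since all masses depend only on $a$,

$$H(\tau_v)\equiv h(\sigma_v),\qquad h(c\sigma_v)\equiv c\,h(\sigma_v),$$

and likewise for wires. The value of $h$ at a switch is the sum of its values at the two branches. Hence the merging switches of Step (C) cancel against their branches.

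We claim that $\mathcal M_c$, including its top wire, contributes $-c\,h(\sigma_P)$ to $B_J$. We count in units of $h(\sigma_P)$. The case $c=1$ is immediate. In $\mathcal M_{2c}$, the switch cancels its branches, the top wire gives $-2c$, the copy gate gives $c$, and $\mathcal M_c$ gives $-c$. In $\mathcal M_{c+1}$, the top wire gives $-(c+1)$, the switch gives $c+1$, and the two smaller multipliers give $-1$ and $-c$. This proves the claim. Consequently

$$B_J\equiv\sum_Q\big(\langle\log\psi_Q,\sigma_Q\rangle+h(\sigma_Q)\big)-\sum_P(d_P-1)h(\sigma_P).$$

By (5), the right side is $\equiv a\kappa F_{\rm lift}(\mu)$.

**(b)** Let $M_0,M_1,M_2$ be the messages entering a switch along its trunk and its two branches. At an active value $x$, the switch sends

$$M_0(x)M_2(\bot)\ \text{ along branch 1},\qquad M_1(x)M_2(\bot)+M_2(x)M_1(\bot)\ \text{ along the trunk}.$$

Branch 2 is symmetric to branch 1. So a switch passes the direction of the trunk to both branches. If the two branches supply the same direction, it passes that direction to the trunk. Both statements remain true when the sum is replaced by a maximum.

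Call a message *downward* if it travels from the superfactors towards the supervariables, and *upward* otherwise. Suppose direction $u$ enters $\mathcal M_c$ from above. We claim:

(i) After the downward messages are updated from top to bottom, those entering $P$ from $\mathcal M_c$ have product direction $u^c$.

(ii) Suppose that all messages entering $P$ then have product direction $b$. After the upward messages are updated from bottom to top, the top wire carries direction $b/u$.

Both are immediate for $\mathcal M_1$. In $\mathcal M_{2c}$, the copy gate receives $u$ twice and sends $u^2$ into $\mathcal M_c$. By induction, $P$ receives $u^{2c}$ and the copy gate gets back $b/u^2$. It sends $u\cdot b/u^2=b/u$ along each branch, and the switch passes this on. In $\mathcal M_{c+1}$, the gate $P$ receives $u\cdot u^c$, and both branches return $b/u$. This proves the claim.

A sweep first sends the constant messages from the unary factors. It then updates all upward messages from bottom to top, and then all downward messages from top to bottom. Any remaining messages are updated last.

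Suppose that before a sweep, all downward messages have the directions obtained by sending $u_e^{(t)}$ along the argument wires of each class $e$. For $t=0$ this holds because all messages are uniform. By (i), the belief at $P$ has direction $b_P^{(t)}$. By (ii), the upward pass delivers $n_e=b_P^{(t)}/u_e^{(t)}$ to every argument of class $e$. Gate $Q$ then performs the last update of (2) on its active states. Since the arguments of class $e$ are interchangeable, it sends direction $u_e^{(t+1)}$ along each of them. The downward pass thus establishes the hypothesis for $t+1$.

The ties added in $J^\gamma$ multiply all active states of one gate by a common factor, so they change no direction. □

For fixed domain size and arity, the overhead is $O(\log\Delta)$. We now show that no construction can avoid it. Define the *size* of a factor graph as the sum, over its factors, of arity times table length.

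Some restriction on the tables is needed, since otherwise the answer could be stored in unary factors. We allow entries with rational squares, of unrestricted length. For rational input, this includes the models of [10], as well as our $J^\gamma$ with integral $e^\gamma$.

**Theorem 5 (Minimality).** *For all $s\ge1$ and $\Delta\ge2$ there is a binary pairwise lifted model $I$ with positive rational tables, $m=3s$, largest count $\Delta$ and a unique BP fixed point, for which the following holds.*

*Let $J$ be any factor graph whose table entries are nonnegative and have rational squares. Suppose BP on $J$ has a positive fixed point. Suppose also that, at every positive fixed point, the BP factor beliefs of $I$ can be obtained from the normalized messages and the tables of $J$ by arithmetic operations. Then $J$ has size $\Omega(m\log\Delta)$.*

*Proof.* For a prime $p>\Delta$, take a clique on $\Delta+1$ binary variables. Use unary tables $(1,1/p)$. Let the pairwise tables have value $\beta=p/(p+1)$ at $(1,1)$ and value $1$ elsewhere.

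Represent each variable-to-factor message by the ratio of its entries at $1$ and $0$. A BP update has the form

$$x\leftarrow\frac1p\prod_{j=1}^{\Delta-1}\frac{1+\beta x_j}{1+x_j}.$$

This is a contraction in the maximum norm, with constant at most $(\Delta-1)/p$. So the fixed point is unique, and by symmetry all its ratios equal one number $x$. This number is the quotient of the pair beliefs at $(1,0)$ and $(0,0)$. Putting $y=(1+\beta x)/(1+x)$, the fixed point equation becomes

$$y^\Delta-\beta y^{\Delta-1}+py-p=0.\tag{6}$$

The polynomial in (6) is Eisenstein at $p$.

Let $I$ be the disjoint union of $s$ such cliques, with primes $p_j$ and roots $y_j$. Choose the primes successively so that $p_j$ is unramified in $\mathbb Q(y_1,\dots,y_{j-1})$. This excludes only finitely many primes at each step. The polynomial (6) for $p_j$ is then Eisenstein over that field, at any prime above $p_j$. Hence the beliefs of $I$ generate a field of degree at least $\Delta^s$.

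Now let $J$ have size $N$. Introduce unknowns for its table entries, its normalized messages, their normalizers, and the prefix and suffix products in the BP updates. The positive fixed points are then described by sign conditions on rational polynomials of degree at most two in $O(N)$ unknowns.

We use the following standard bound on sample points [3, Ch. 13]. A nonempty subset of $\mathbb R^n$ defined by sign conditions on rational polynomials of degree at most two contains a point whose coordinates generate a number field of degree $2^{O(n)}$. By hypothesis, the field of such a point contains the beliefs of $I$. Therefore $\Delta^s\le2^{O(N)}$. □

**Parallel updates and convergence.** Theorem 4(b) controls the directions of the iterates but not their masses, which may fail to converge or may tend to zero. A different construction controls both, though it gives up the correspondence of objectives. It combines Pearl's propagation without evidence [12] with rejection sampling in the style of Bernoulli factories [8].

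**Theorem 6 (Convergence).** *Fix $q$ and the largest arity $r$. Let $K$ be the largest number of edge classes at a supervariable, and let $R\ge2$ bound the ratio of any two entries of one table. One can construct an ordinary factor graph $J'$ with $O(mD)$ variables, where $D=O(K\log\Delta\log R)$, and with at most $q+1$ states per variable. It has a variable $U_e$ for each class $e$, and parallel sum-product BP from uniform messages satisfies:*

**(a)** *After $tD$ iterations, the belief of $U_e$ has direction $u_e^{(t)}$ and mass at least $1/2$.*

**(b)** *The normalized messages on $J'$ converge if and only if those of lifted BP do.*

*Proof.* Arrange the variables in $D$ layers, cyclically, with the $U_e$ forming layer $0$. Every variable has an idle state and one factor of its own. This factor is a conditional probability table given distinct parents, possibly none, in the preceding layer.

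By induction on time, the message from a variable to its own factor stays uniform, and so do the messages from that factor to the parents. The first is a product of messages of the second kind, and the second kind stays uniform because the table sums to one over the child. Thus the next belief of a variable is the law of its table's output when the parents are drawn independently from their current beliefs.

We use three kinds of tables. Below, $\sigma$ denotes an active part.

- A *copy* repeats its parent.
- A *filter* is given by numbers $\varphi(y;x)\ge0$ with $\sum_x\varphi(y;x)\le1$. If all parents are active, with values $y$, it outputs $x$ with probability $\varphi(y;x)$. In all remaining cases it outputs $\bot$. Its active part is $\sum_y\varphi(y;x)\prod_j\sigma_j(y_j)$.
- A *retry* has two copies of the same variable as parents. It outputs the first active value among them, or $\bot$ if there is none. Its active part is $(2-|\sigma|)\sigma$, so it preserves the direction and squares the idle probability.

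One turn through the layers computes (2) as follows. For each $P$, start an accumulator with a parentless filter of uniform direction and mass $1/2$. Go through the binary digits of the counts, most significant first. At each digit, square the accumulator, and then multiply it by every $u_e$ with $P(e)=P$ whose count has a $1$ at that digit. A multiplication is the filter $\mathbf 1[y_1=y_2=x]$, and a squaring applies this filter to two copies. The result has direction $b_P$.

Next, identify $X_P$ with a cyclic group. For each $e$, multiply $b_P$ by the shifted vectors $u_e(x+j)$ for all $j\ne0$. This gives direction $b_P/u_e$. Finally, for each $e$, apply the filter $\psi_Q/(2q\max\psi_Q)$, with an argument of class $e$ as output and the other arguments as inputs. This gives direction $u_e^{\rm new}$.

Follow every filter by $\ell$ retries, and call this sequence a *block*. Use copies to carry values forward and to align the last filters in one layer. Their blocks end at the $U_e$. Each layer has $O(m)$ variables, and $D=O(\ell K\log\Delta)$.

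The beliefs in one layer depend only on those in the preceding layer one iteration earlier. The run therefore consists of $D$ independent waves, each starting from uniform beliefs in one layer. All operations other than the last filters preserve uniform directions. So the directions of every wave follow the iterates of lifted BP, and the wave starting in layer $0$ has direction $u_e^{(t)}$ at $U_e$ after $t$ turns.

It remains to control the masses. A filter has at most $r'=\max(2,r-1)$ parents. If these have masses $a_j$, its output has mass $\zeta=\alpha\prod_ja_j$, where $\alpha$ depends only on the directions. In every case $\alpha\ge1/(qR)$. For a multiplication this holds because each normalized $u_e^{(t)}$ has entries at least $1/(qR)$. For a squaring it follows from Cauchy–Schwarz, and for the other filters it follows from their entries.

A block outputs mass $1-(1-\zeta)^M$, where $M=2^\ell$. If all $a_j\ge1/2$, then $\zeta\ge2^{-r'}/(qR)$. Choose $\ell=O(\log R)$ so that $M\zeta$ always exceeds a sufficiently large constant depending on $r'$. The output mass is then at least $1/2$. Moreover, the sum of its derivatives with respect to the $a_j$ is at most

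$$2r'M\zeta(1-\zeta)^{M-1}\le2r'M\zeta\,e^{-M\zeta/2}\le\tfrac12 .$$

Initially all masses are at least $2/3$, and copies and retries never decrease mass. Hence every block output has mass at least $1/2$ at all times. This proves (a).

For fixed directions, a full turn acts on the masses in layer $0$, which lie in $[1/2,1]$, as a contraction with constant $1/2$ in the maximum norm. This map depends continuously on the directions. If lifted BP converges, let $\mathbf a^*$ be the fixed point of the limiting map. Along every wave,

$$\|\mathbf a_{t+1}-\mathbf a^*\|\le\tfrac12\|\mathbf a_t-\mathbf a^*\|+o(1).$$

So all waves have the same limit, and all messages converge. The converse follows from (a). □

**Arbitrary free energies.** Lifting changes the coefficients of the entropies in a particular way. We now show that they can be changed in any way.

**Definition 7.** *An entropy program is a pair*

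$$\Pi=\{z\in\mathbb R^n:\ z\ge0,\ Az=b\},\qquad F(z)=\langle\theta,z\rangle+\sum_i\rho_i\,\eta(z_i),$$

*where $A,b,\rho$ are integral, $\Pi\subseteq[0,1]^n$, and $\Pi$ contains a positive point. It is balanced if $\sum_i\rho_iz_i$ equals a fixed integer $\bar\rho$ throughout $\Pi$. Its length $S$ is $n$ plus the total binary length of the nonzero entries of $A,b,\rho,\bar\rho$.*

Rational data can be made integral by scaling. Inequalities can be expressed by scaled slack variables, and coordinates that vanish identically can be deleted. Any objective of the form $\sum_C(\langle\theta_C,\mu_C\rangle+\rho_CH(\mu_C))$ is balanced, because each distribution $\mu_C$ sums to one.

**Theorem 8 (Universality).** *Every balanced entropy program of length $S$ has a Bethe reparametrization with $O(S)$ variables and edges, and with at most seven states per variable. It can be constructed in polynomial time.*

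*Proof.* Adjoin a coordinate $z_0=1$ with $\rho_0=-\bar\rho$. This leaves $F$ unchanged and gives $\sum_i\rho_iz_i=0$. Using $z_0$, make the equations homogeneous. Let $\delta$ be the largest power of two such that $1/(2\delta)$ exceeds the sum of the absolute values of all entries of $A,b,\rho$.

**Step (A): elementary equations.** Start with the quantities $\delta z_i$. By doubling and adding, form the positive part and the negative part of each equation, and require the two to be equal. Both parts of a nonzero equation are nonempty, since $\Pi$ has a positive point. Double $\delta z_0$ until its intended value is $1/2$, and require the result $x$ to satisfy $x=1-x$.

Also form $y_i=\delta|\rho_i|z_i$ for each $\rho_i\ne0$. Add up, one at a time, the $y_i$ with $\rho_i>0$, and separately those with $\rho_i<0$. By balance, both sums have the same value $Y$.

We now have $O(S)$ quantities and $O(S)$ equations of the forms $x+x'=x''$, $x=x'$ and $x=1-x$. Their solutions in $[0,1]$ are in affine bijection with $\Pi$. All quantities are at most $1/2$, and they are all positive exactly when $z$ is.

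Associate the distribution $(x,1-x)$ with each quantity, and $(x,x',1-x'')$ with each addition. For an addition,

$$\eta(x)+\eta(x')-\eta(x'')=H(x,x',1-x'')-H(x'',1-x'').\tag{7}$$

Sum (7) over the additions that form the first sum $Y$, and subtract the corresponding total for the second. The left sides telescope and $\eta(Y)$ cancels, leaving $\sum_i\operatorname{sign}(\rho_i)\eta(y_i)$. Since $\eta(y_i)$ differs from $\delta|\rho_i|\eta(z_i)$ by a linear function of $z_i$, we obtain

$$\delta F=\Lambda+\sum_v\lambda_vH(p_v).\tag{8}$$

Here $v$ ranges over the quantities and additions, $p_v$ is the associated distribution, and $\Lambda$ is linear in the quantities. The $\lambda_v$ are integers with $\sum_v|\lambda_v|=O(S)$.

**Step (B): the polytope.** Give each quantity a gate with active states $+,-$. Give each addition a gate with active states $1,2,3$, joined by three wires to the gates of $x,x',x''$. Each of these wires reads the state of its quantity gate. At the addition gate, they read $+$ on $\{1\}$, $\{2\}$ and $\{1,2\}$ respectively, and $-$ on the other active states.

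Express $x=x'$ by an identity wire. Express $x=1-x$ by joining $x$ to an extra quantity gate with two wires, one of which exchanges $+$ and $-$ at one end. Tie the activity of every other quantity gate to that of $\delta z_0$.

All gates now have a common mass $t$. For $t>0$, their beliefs conditioned on being active are exactly the distributions $p_v$ of a solution from Step (A). Put the coefficients of $\Lambda$ as log-weights on the states $+$.

Every wire either has the entropy of a quantity gate or has entropy depending only on $t$. So, up to a function of $t$, the Bethe objective is

$$t\Big(\Lambda+\sum_v\lambda'_vH(p_v)\Big)$$

for integers $\lambda'_v$ with $\sum_v|\lambda'_v|=O(S)$.

**Step (C): the entropy.** It remains to change each $\lambda'_v$ into $\lambda_v$.

To *decrease* $\lambda'_v$ by one, attach a duplicate of gate $v$, with weights $1$, by two identity wires. This adds $H(\tau_v)-2H(\tau_v)$.

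To *increase* it by one, attach a *mirror*. This is a gate with active states $(1,x)$ and $(2,x)$ for each active state $x$ of $v$. One wire reads the state of $v$ at one end. At the mirror it reads $x$ in state $(1,x)$, and $\bot$ in every other state. In addition, tie the event that $v$ is active to each of the events

$$E=\{(2,y):\ y\text{ active}\},\qquad E_x=\{(1,x)\}\cup\big(E\setminus\{(2,x)\}\big).$$

Let $\tau$ be the belief of the mirror. The first wire forces $\tau(1,x)=t\,p_v(x)$. The ties force $\tau(E_x)=\tau(E)=t$, and hence

$$\tau(2,x)=\tau(1,x)=t\,p_v(x).$$

Conversely, these values satisfy all the new constraints whenever $t\le1/2$. Up to functions of $t$, the mirror has entropy $2tH(p_v)$, its first wire has entropy $tH(p_v)$, and the ties have entropy zero. The net gain is $tH(p_v)$.

After $O(S)$ such corrections, (8) shows that the Bethe objective is $t\delta F(z)$ plus a function of $t$. The added beliefs are uniquely determined and impose no restriction on $z$. Their active parts are positive whenever that of $\tau_v$ is. Rescaling $t$ to range over $[0,1]$ gives (R1)–(R3). The largest gate is the mirror of an addition, with seven states. □

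The theorem has a converse. If we fix the mass of one variable of a network to a rational value, its Bethe objective becomes a balanced entropy program. So Thm. 8 describes all functions that have a Bethe reparametrization, up to affine changes of coordinates, positive scaling and additive constants.

The theorem also applies directly to lifted variational problems [4, 5, 11]. Identifying the coordinates within each class adds up their coefficients and preserves balance. Suppose the integer coefficients of the ground problem are polynomially bounded in its size $n$, and the lifted problem has $M$ coordinates and nonzero coefficients in total. Then it has a Bethe reparametrization of size $O(M\log n)$, whatever its regions, counting numbers and tightening constraints. By Lemma 3, its positive stationary points are exactly those yielded by the positive fixed points of ordinary BP on one pairwise MRF of that size.

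## 4 ILLUSTRATION

We give two examples, both derived analytically.

First, take a homogeneous Ising model on a clique of $2^s+1$ spins. It has one supervariable, one unary superfactor, and one pairwise superfactor with $k_e=2$ and $c_e=2^s$. Alg. 1 merges the two argument wires by a switch and attaches $s$ doubling stages. On the way down, the copy gates send directions $u^2,u^4,\dots,u^{2^s}$. On the way up, they turn $b/u^{2^s}$ into $b/u$.

Including the gate of Lemma 3, the network has $2s+5$ gates and $3s+6$ wires, each with at most five states. For $s=30$, ordinary BP on 161 variables reproduces every iterate of BP on a clique of more than a billion spins. All symmetric fixed points of the clique are represented.

Second, take the plaquette Kikuchi approximation of a homogeneous Ising model on a large periodic square lattice. For beliefs that respect the lattice symmetries, the entropy per site is

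$$H(\mu_{\rm plaquette})-2H(\mu_{\rm edge})+H(\mu_{\rm site}).$$

The length of this program does not depend on the size of the lattice. By Thm. 8, its positive stationary points are given by the fixed points of ordinary BP on a pairwise MRF of constant size.

## 5 CONCLUSIONS

The view of lifting proposed in [10] extends to loopy BP, at the level of its objective, its fixed points and its individual iterates. The price is a factor logarithmic in the counts, and Thm. 5 shows that it must be paid. At the level of objectives and fixed points, the view extends to every free energy with rational counting numbers and rational linear constraints.

The constructions use hard constraints, and the exact distributions of the new models are unrelated to that of the input. What they preserve is the approximate inference problem. We prove preservation of convergence only for the model of Thm. 6. It remains open whether one small model can preserve both the Bethe objective and convergence, and whether strictly positive tables suffice.
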